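\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}

\title{Outlier-Robust Sparse Estimation\\ from a Nearly Optimal Number of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimation of a $k$-sparse Gaussian mean in $\R^d$ is a standard example of an
information--computation gap: about $k$ samples suffice, but efficient algorithms appear to need $k^2$.
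We show that in high dimension this gap disappears when one counts the entries of the data matrix that
are observed. For every $\delta>0$, we give a polynomial time algorithm that tolerates a constant fraction
of adversarial outliers, has near-optimal error, and adaptively reads
$dk^{1+\delta}+\mathrm{poly}(k)$ entries, up to logarithmic factors. Order $dk$ entries are necessary even
with no outliers and unlimited computation, whereas earlier efficient algorithms read order $dk^2$.
We prove the same upper bound for robust sparse PCA. The main tool is a theorem about arbitrary symmetric
matrices, which turns a few random principal submatrices into quadratic tests that recognize the
coordinates of a large sparse eigenvector.
\end{abstract}

\section{Introduction}

\subsection{Background}

Sparsity makes it possible to estimate a $d$-dimensional parameter from far fewer than $d$ samples.
Robust statistics asks for estimates that survive the corruption of part of the data. Achieving both
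in polynomial time seems to have a statistical price, and this paper asks what has to be paid.
We use the strong contamination model, and charge the algorithm for each number that it looks at.

\begin{definition}
The algorithm chooses $n$, and $n$ independent samples from an unknown distribution on $\R^d$ are
written as the rows of a matrix. An adversary who sees this matrix overwrites at most $\eps n$ rows.
The result is called \emph{$\eps$-corrupted} and is fixed from then on. The algorithm \emph{reads}
entries one at a time, choosing each from its own randomness and the entries read so far.
\end{definition}

In robust sparse mean estimation the distribution is $\cN(\mu,I)$ for a $k$-sparse $\mu$. In robust sparse
PCA it is $\cN(0,I+\rho vv^T)$ for a $k$-sparse unit vector $v$. Balakrishnan, Du, Li and
Singh~\cite{BDLS17} solved both problems in polynomial time by convex programming. Diakonikolas, Karmalkar,
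Kane, Price and Stewart~\cite{DKKPS19} replaced the convex programs by a filter based on the $k^2$ largest
entries of the empirical covariance. For the mean, these algorithms reach error
$\widetilde O(\eps)$ with $\widetilde O(k^2\log(d)/\eps^2)$ samples. This is $k$ times what an exponential
time algorithm needs, and there is strong evidence that the loss is unavoidable~\cite{DKS17,BB20}.

That evidence concerns the number of rows. When each coordinate is a separate measurement, the cost of an
experiment is the number of entries observed. Without outliers about $dk$ entries suffice for constant
error, while the robust algorithms read about $dk^2$.
\begin{center}
\emph{Must an efficient robust estimator observe $k$ times more data than a non-robust one?}
\end{center}

\subsection{Our Results and Techniques}

We show that it need not. Throughout, $d\ge4$, $\eps$ is at most a small absolute constant, and
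$\delta\in(0,1)$ is an arbitrary constant. Let $L$ be $\log_2 d$ rounded up to a power of two, and put
$$K=(k/\eps)\,L^{c_\delta},$$
where $c_\delta$ is large enough in terms of $\delta$. Exponents written $O(1)$ do not depend on $\delta$.

\begin{theorem}[Robust Sparse Mean Estimation]\label{thm:mean}
There is an algorithm that, given $k,\eps$ and an $\eps$-corrupted matrix of $K^{O(1)}$ samples from
$\cN(\mu,I)$ with $\mu$ $k$-sparse, reads at most
\begin{equation}\label{eq:cost}
K^{\delta}\cdot\frac{dk}{\eps^2}+K^{O(1)}
\end{equation}
entries, runs in time $d^2K^{O(1)}+dK^{O_\delta(1)}$, and with probability at least $9/10$ outputs
$\widehat\mu$ with $\|\widehat\mu-\mu\|_2=O_\delta(\eps\sqrt{\log(1/\eps)})$.
\end{theorem}

The first term of \eqref{eq:cost} dominates when $k/\eps\le d^{c}$, for an absolute constant $c>0$ and
large $d$. In that range the following bound, with $\alpha=O_\delta(\eps\sqrt{\log(1/\eps)})$, shows that
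Theorem~\ref{thm:mean} is optimal up to a factor $O_\delta(K^\delta\log(1/\eps))$. It is a version of the
adaptive sensing lower bound of~\cite{ACD13}.

\begin{proposition}\label{prop:lower}
Let $d\ge10k$. Any algorithm that estimates every $k$-sparse mean to error $\alpha$ with probability $2/3$
reads $\Omega(dk/\alpha^2)$ entries, even with no corruptions and unlimited time.
\end{proposition}

The method also applies to the second problem of~\cite{DKKPS19}, with the error guarantee of that paper.

\begin{theorem}[Robust Sparse PCA]\label{thm:pca}
Let $0<\rho\le1$. Given an $\eps$-corrupted matrix of $K^{O(1)}$ samples from $\cN(0,I+\rho vv^T)$, with $v$
a $k$-sparse unit vector, an algorithm with the entry and time bounds of Theorem~\ref{thm:mean} outputs,
with probability at least $9/10$, a vector $\widehat v$ with
$\|\widehat v\widehat v^T-vv^T\|_F=O_\delta(\eps\log(1/\eps)/\rho)$.
\end{theorem}

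These results are consistent with the $k^2$ sample lower bounds. A few adaptively chosen columns are read in
$\mathrm{poly}(k)$ rows, while the average column is read in about $k$ rows. The exponents hidden in
$K^{O(1)}$ are large and we have not optimized them, so the algorithms are not practical as they stand.
We do not claim a matching lower bound for PCA.

The technical core is Theorem~\ref{thm:tests}. Given a few random principal submatrices of an
\emph{arbitrary} symmetric matrix, it produces quadratic tests such that, on any fixed small set, the
coordinates that no test flags span a submatrix of small norm.

\subsection{Related Work}

Efficient robust estimation in high dimensions began with~\cite{DKKLMS16,LRV16}. For the sparse problems,
later work gave non-convex formulations~\cite{CDGGKS22}, optimal error under Huber
contamination~\cite{DKKPP24}, subquadratic running time~\cite{Pen24}, and fast algorithms beyond
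Gaussians~\cite{IP26}. To our knowledge, every published polynomial time algorithm with error independent
of $k$ reads $\Omega(dk^2)$ entries when $d\ge k^2$.

Learning from a few attributes per example is studied in~\cite{CSS11}, and adaptive sparse recovery
in~\cite{IPW11,ACD13}, without outliers. Finding part of a planted structure in a random subset and then
extending it is the strategy of the query-efficient planted clique algorithms~\cite{RS19,MAC20}. There the
background is random, while here an adversary designs it.

We borrow several ideas. Our filter is a variant of the one in~\cite{DKKPS19}. Pensia~\cite{Pen24} uses random
sampling and filtering to reduce the number of correlated pairs, and Iakovidis and Pensia~\cite{IP26} use
positive semidefiniteness to bound degrees in the correlation graph. In Section~\ref{sec:sparse} we expand a
set and intersect it with the neighborhood of a guessed vertex, which is the caterpillar step of the
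densest subgraph algorithm of Bhaskara et al.~\cite{BCCFV10}. Reducing PCA to mean estimation after a warm
start appears in~\cite{DKKPP24}.

\subsection{Paper Organization}

Section~\ref{sec:alg} explains the algorithms and Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:mean} proves Theorem~\ref{thm:mean}, using the tests constructed in
Section~\ref{sec:tests}. Section~\ref{sec:pca} proves Theorem~\ref{thm:pca}. The appendices contain a
concentration argument and the proof of Proposition~\ref{prop:lower}.

\section{Algorithms}\label{sec:alg}

This section is informal. We take $\eps$ constant and ignore logarithms.

\paragraph{Overview of Adaptive Screening.}
It is enough to find $\mathrm{poly}(k)$ columns that carry almost all of $\mu$, since we can then run a known
estimator on them. Reading $k$ rows per column reveals the columns whose empirical mean is about $1/\sqrt k$
or more. The outliers can hide part of the support from this scan, but they then create a large eigenvalue
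in the covariance on the hidden part.

Suppose first that the hidden columns have pairwise covariance $1/k$ and that nothing else is correlated.
Reading a random $1/k$ fraction of the columns in $k^2$ rows costs $dk$ and finds a few hidden ones. If we
know a fraction $q$ of them, their normalized sum has covariance $\sqrt{q/k}$ with each of the others, which
can be detected from $k/q$ rows. So we can scan a fraction $2q$ of all columns, again at cost $dk$.
Repeating this finds all hidden columns.

\paragraph{Robust Sparse Mean Estimation.}
In general, the hidden block can have any pattern, and the known columns include decoys whose correlations
imitate or cancel it. We cannot simply sum the right columns, and the restarted truncated power method can
fail on such inputs~\cite{IP26}. We use quadratic tests instead. Let $A_j$ be the vector of covariances of a
new column $j$ with the known ones. For $P\succeq0$ with $\|P\|_F=1$, we can detect that
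$A_j^TPA_j\ge\alpha$ from $1/\alpha$ rows, and the same rows serve polynomially many $P$. The problem is to
list tests with $\alpha\approx q/k$.

We argue by contradiction. If the hidden columns escape all our tests, then the matrix satisfies bounds on
degrees and on sums over four-cycles. Give a set of known columns the quality
$(\text{number of hidden members})^2/(\text{size})$. The bounds let us turn such sets into sets of higher
quality. We threshold inner products when the hidden block is dense, and intersect neighborhoods when it is
sparse. Since quality is at most $k$, this cannot continue.

\paragraph{Robust Sparse PCA.}
One screening pass yields a rough estimate $\widetilde v$. After each sample $x$ is multiplied by
$\mathrm{sign}\langle\widetilde v,x\rangle$, the undiscovered part of $v$ becomes a sparse mean. A second pass
finds it.

\section{Preliminaries}\label{sec:prelim}

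\paragraph{Basic Notation.}
For a matrix $M$, we write $M_j$ for its $j$th column, $M_Z$ for its $Z\times Z$ submatrix, and $\|M\|_2$ for
its spectral norm. For a vector, $\mu_Z$ is its restriction to $Z$. Running times count arithmetic operations.

We assume $K\le d$. Otherwise $dK^{O(1)}=K^{O(1)}$, and we read everything and use Lemma~\ref{lem:final}
with $H=[d]$. As $c_\delta$ is large, this also makes $L$ large. We write $a\lesssim b$ if $a\le L^cb$ for a
constant $c$ that depends on $\delta$ but \emph{not} on $c_\delta$. Let $g$ be $K^{\delta/10}$ rounded down to
a power of two. We choose $c_\delta$ last, so that $g^{1/8}$ exceeds every factor hidden in $\lesssim$.
An event holds \emph{whp} if it fails with probability $e^{-\Omega(L^2)}$. We take union bounds over
$d^{O_\delta(1)}$ such events without comment. An algorithm that exceeds its stated budget is stopped.

A \emph{$q$-draw} from a set contains each element independently with probability $q$.

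\begin{fact}[Chernoff bound]\label{fact:chernoff}
If $f:U\to[0,M]$ is fixed before a $q$-draw $T$ from $U$, then whp
$$\tfrac12q\textstyle\sum_Uf-L^2M\ \le\ \sum_Tf\ \le\ 2q\sum_Uf+L^2M.$$
\end{fact}

We use the two main theorems of~\cite{DKKPS19} in the following form.

\begin{fact}\label{fact:box}
There are deterministic polynomial time algorithms that take $k$, $\eps$ and
$\mathrm{poly}(k,\log d,1/\eps)$ $\eps$-corrupted samples and, with probability $2/3$, achieve error
$O(\eps\sqrt{\log(1/\eps)})$ for the sparse mean and Frobenius error $O(\eps\log(1/\eps)/\rho)$ for $vv^T$.
\end{fact}

\begin{lemma}\label{lem:final}
Let $c\ge1$. With $K^{O(c)}$ samples, the following holds whp for all $H\subseteq[d]$ with $|H|\le K^c$
simultaneously. From the columns in $H$ we can estimate $\mu_H$ with the error of Fact~\ref{fact:box}, in time
$K^{O(c)}$. For PCA the same holds for $v_H/\|v_H\|_2$, provided $\|v_H\|_2^2\ge1/2$.
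\end{lemma}
\begin{proof}
Split the rows into $L^2K^c$ equal blocks and run Fact~\ref{fact:box} on each, restricted to $H$, with
parameter $10\eps$. Call a block safe for $H$ if the algorithm succeeds on every $10\eps$-corruption of its
clean rows. For fixed $H$, blocks are independently safe with probability at least $2/3$. By Hoeffding's
inequality and a union bound over $H$, whp $65\%$ of the blocks are safe for every $H$. At most $10\%$ of the
blocks are more than $10\eps$-corrupted, so most outputs are accurate. Return the output with the least
median distance to all the outputs.
\end{proof}

Call numbers $y^\circ_1,\dots,y^\circ_N$ \emph{regular} if $\avg(y^\circ)^2\ge1-\eps$ and
$\avg(y^\circ)^2\one[(y^\circ)^2>20\ln(1/\eps)]\le\eps$. By Bernstein's inequality, independent centered
Gaussians with a common variance in $[1,2]$ are regular, and have their first two empirical moments correct
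to within $\eps$, except with probability $e^{-\Omega(\eps^2N)}$. A \emph{weighting} is a probability vector
$w$ on $[N]$ with all $w_i\le1/((1-6\eps)N)$. The next lemma is the usual certificate for a mean.

\begin{lemma}\label{lem:1d}
Let $y^\circ$ be regular, let $y$ differ from it in at most $2\eps N$ places, and let $w$ be a weighting. Then
\begin{enumerate}[label=(\roman*),nosep]
\item $\E_wy^2\ge\avg(y^\circ)^2-O(\eps\log(1/\eps))$, and
\item $|\E_wy-\avg y^\circ|=O\big(\eps\sqrt{\log(1/\eps)}+\sqrt{\eps(\E_wy^2-1)_+}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ be the restriction of $w$ to the unchanged places, minus the uniform distribution on $[N]$. Then
$|\nu_i|\le1/N$ and $\|\nu\|_1=O(\eps)$, so $\sum_i|\nu_i|(y_i^\circ)^2=O(\eps\log(1/\eps))$. This gives (i).
It also shows that the changed places, whose weight is $O(\eps)$, contribute at most
$\E_wy^2-1+O(\eps\log(1/\eps))$ to $\E_wy^2$. Cauchy--Schwarz on these two sums gives (ii).
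\end{proof}

\section{Robust Sparse Mean Estimation}\label{sec:mean}

\subsection{Proof of Theorem~\ref{thm:mean}}

Let $N=\lceil K^{50}\rceil$. For a matrix $Y$ with rows $Y^{(1)},\dots,Y^{(N)}$, write
$D(i,i')=(Y^{(i)}-Y^{(i')})/\sqrt2$. Let $\mathcal P$ be the set of matrices of Frobenius norm at most $1$
with at most $K^{24}$ nonzero entries. Screening requires two deterministic properties of the clean data.

\begin{definition}\label{def:good}
A matrix $Y\in[-L,L]^{N\times d}$ is \emph{good} for $S\subseteq[d]$ if
\begin{enumerate}[label=(\roman*),nosep]
\item $\avg_{i,i'}|\langle P,D(i,i')D(i,i')^T-I\rangle|\le c_0$ for all $P\in\mathcal P$, where $c_0$ is a
large absolute constant;
\item every column outside $S$ has mean at most $K^{-2}$ in absolute value.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
Let $x_1,\dots,x_N$ be independent samples of $\cN(0,I+\rho vv^T)$, with $0\le\rho\le1$. Whp all their entries
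are at most $L/2$ in absolute value, and (i) holds for the rows $\mu\pm x_i$, for every $\mu$ and every
choice of signs.
\end{lemma}

The main step is the following guarantee for Algorithm~\ref{alg:screen} below.

\begin{proposition}\label{prop:screen}
Let $Y\in[-L,L]^{N\times d}$ differ in at most $2\eps N$ rows from a matrix that is good for $S$, where
$|S|\le k$. Whp Algorithm~\ref{alg:screen} stays within the bounds of Theorem~\ref{thm:mean} and returns a set
$H$ of size $K^{O(1)}$ with the following property. The set $S\setminus H$ can be partitioned into
$O(1/\delta)$ parts, and for each part $Z$ there is a weighting under which the mean $\bar y$ and covariance
$\Sigma$ of the rows of $Y$ satisfy
$$\|\bar y_Z\|_2\le\eps\qquad\text{and}\qquad\|(\Sigma-I)_Z\|_2\le4\eps.$$
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $S$ be the support of $\mu$. Choose $N$ of the rows at random. Whp at most $2\eps N$ of them are corrupted.
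In each column take the median of $L^2$ random entries, and set the column aside if this median exceeds $2$
in absolute value. Whp only columns of $S$ are set aside, and all remaining columns have $|\mu_j|\le4$.
Clip the remaining entries to $[-L,L]$. By Lemma~\ref{lem:good} and the Gaussian tail bound, whp this changes
no clean entry and the clean matrix is good for $S$. Run Algorithm~\ref{alg:screen}, and add the columns set
aside to its output $H$.

Consider a part $Z$. Put $e=\mu_Z/\|\mu_Z\|_2$ and $y_i=\langle e,Y^{(i)}-\mu\rangle$. Whp the clean versions
of these numbers are regular and have mean at most $\eps$ in absolute value, for all $2^k$ possible $Z$.
Let $t=|\E_wy|$. Then $t\ge\|\mu_Z\|_2-\eps$ and $\E_wy^2\le1+4\eps+t^2$. Lemma~\ref{lem:1d}(ii) gives
$t\le O(\eps\sqrt{\log(1/\eps)})+O(\sqrt\eps)\,t$. Summing over the parts,
$\|\mu-\mu_H\|_2=O_\delta(\eps\sqrt{\log(1/\eps)})$. We finish by estimating $\mu_H$ with
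Lemma~\ref{lem:final}.
\end{proof}

\subsection{The Screening Algorithm}

Let $A$ be a symmetric matrix with zero diagonal. A \emph{test} is a matrix $P\succeq0$ with $\|P\|_F=1$.
It \emph{flags} $j$ if $A_j^TPA_j>1$. Let $C$ denote $A$ with all entries of absolute value greater than $1$
replaced by $0$. We prove the following in Section~\ref{sec:tests}.

\begin{theorem}\label{thm:tests}
Let $A$ be indexed by a set $U$ with $|U|\le d$, and let $q\in(0,1]$ satisfy $q|U|\le K^5$. There are a number
$h\lesssim1$ and an algorithm that receives $h$ independent $q$-draws from $U$ and the entries of $A$ between
drawn elements. In time $K^{O_\delta(1)}$ it lists tests, each supported on one draw. For every fixed
$S\subseteq U$ with $|S|\le k$, whp the set $S_0$ of unflagged elements of $S$ satisfies
$\|C_{S_0}\|_2\lesssim\sqrt{gk/q}$.
\end{theorem}

Put
$$\kappa=\frac{\eps^2}{g^2k},\qquad\ell=\lceil20/\delta\rceil,\qquad q_t=\min(1,g^t/k),\qquad
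\alpha_t=\kappa q_t .$$
Then $q_\ell=1$ and $\alpha_t\ge K^{-3}$. The sets $U_{t+1}$ in Algorithm~\ref{alg:screen} are implicit. All
the randomness that defines $U_{t+1}$ is fixed in stage $t$, but the membership of a column is evaluated only
when needed. To take a $q$-draw from $U_{t+1}$, we take a $q$-draw from $[d]$ and keep the members.

\begin{algorithm}[ht]
\caption{Adaptive Screening}\label{alg:screen}
Set $U_0=[d]$ and $H=\emptyset$. For $t=0,\dots,\ell-1$, with $q=q_t$ and $\alpha=\alpha_t$:
\begin{enumerate}[itemsep=2pt]
\item Take a $(1/N)$-draw $F$ from $[d]$. If $t\ge1$, take independent $q$-draws $T_*,T_0,\dots,T_h$ from
$U_t$. If $t=0$, let these be empty. Read all these columns in full.
\item Compute a weighting $w$ from the columns $F\cup T_*$ by Lemma~\ref{lem:filter}. Let $\bar y,\Sigma$ be the
$w$-mean and $w$-covariance of all of $Y$. Let $M=\Sigma-I$, and let $A$ be $M$ with zero diagonal.
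\item Let $U'=\{j\in U_t:|A_{ja}|\ge1/K\text{ for some }a\in T_0\}$. Apply Theorem~\ref{thm:tests} to
$A_{U'}/\sqrt\alpha$ with the draws $T_1\cap U',\dots,T_h\cap U'$.
\item For each $\tau\in\{\sqrt\alpha,2\sqrt\alpha,4\sqrt\alpha,\dots\}$ up to $L^2$, take a draw $F_\tau$ from
$[d]$ at rate $\min(1,L^2\tau^2/\kappa)$. Using Lemma~\ref{lem:estimate}, define $U_{t+1}\subseteq[d]$ so
that it contains every $j$ with
$$A_j^TPA_j>\alpha\ \text{ for a listed test }P,\qquad\text{or}\qquad|A_{ja}|\ge\tau\ \text{ for some }\tau
\text{ and }a\in F_\tau,$$
and so that every member meets one of these conditions with the threshold halved.
\item For each $j$, estimate $\bar y_j$ to within $\eps/(4\sqrt k)$ and $M_{jj}$ to within $\eps/4$, from rows
sampled according to $w$. Add $j$ to $H$ if an estimate exceeds three times its tolerance in absolute value.
\end{enumerate}
Return $H\cup U_\ell$.
\end{algorithm}

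\subsection{Proof of Proposition~\ref{prop:screen}}

We begin with the filter, which only needs a crude threshold.

\begin{lemma}\label{lem:filter}
From any set of fully read columns we can compute, in polynomial time, a weighting with
$|\langle P,M\rangle|\le12c_0$ for all $P\in\mathcal P$ supported on those columns.
\end{lemma}
\begin{proof}
Start with $p_i=1$ for all $i$, and let $w=p/\|p\|_1$. Note that $M=\E_{w\otimes w}[DD^T-I]$. A violating $P$,
if there is one, is found by sorting the entries of $M$. Given such a $P$, put
$s_i=\sum_{i'}p_{i'}|\langle P,D(i,i')D(i,i')^T-I\rangle|$. Multiply each $p_i$ by $1-s_i/s_{\max}$, where the
maximum is over rows of positive weight. This sets a new weight to zero.

Let $s_G$ and $s_B$ be the sums of $p_is_i$ over the unchanged and the changed rows. By symmetry in $i,i'$ and
Definition~\ref{def:good}(i), $s_G\le c_0N^2+s_B$. While $\|p\|_1\ge N/2$, the violation gives
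$s_G+s_B\ge3c_0N^2$, and hence $s_G\le2s_B$. By induction, the total weight removed is at most three times the
weight removed from changed rows, which is at most $2\eps N$.
\end{proof}

The filter sees only a random set of columns. The next lemma transfers its guarantee to the others, although
$w$ depends on that random set. Let $(f_e)$ be vectors of norm at most $1$ in a Hilbert space, indexed by
subsets $e\subseteq[d]$ of size one or two. Let $\nu_\lambda(z,W)$ be the largest number of disjoint
$e\subseteq W$ with $|\langle z,f_e\rangle|\ge\lambda$.

\begin{lemma}\label{lem:transfer}
Let $T$ contain each element of a fixed set $W$ independently with probability at least $p$, and let
$0<\lambda\le1$. Whp, every $z$ of norm at most $1$ satisfies
$\nu_\lambda(z,W)\lesssim p^{-2}(\nu_{\lambda/2}(z,T)+\lambda^{-2})$.
\end{lemma}
\begin{proof}
We use the standard greedy net. Start from $z'=0$. While some $e$ has $|\langle z-z',f_e\rangle|>\lambda/4$,
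add $\pm(\lambda/4)f_e$ to $z'$ with the sign of that inner product. Each step lowers $\|z-z'\|^2$ by at least
$\lambda^2/16$. So there are only $\exp(O(L/\lambda^2))$ possible results $z'$.

For each of them, fix a largest family of disjoint $e\subseteq W$ with
$|\langle z',f_e\rangle|\ge3\lambda/4$. Its size $\nu'$ is at least $\nu_\lambda(z,W)$. Its members lie in $T$
independently, each with probability at least $p^2$. Except with probability $\exp(-\Omega(L^2/\lambda^2))$,
at least $p^2\nu'/2-L^2/\lambda^2$ of them do. Each of these has $|\langle z,f_e\rangle|\ge\lambda/2$.
A union bound over $z'$ finishes the proof.
\end{proof}

Fix a stage and let $W=T_*\cup T_0\cup\dots\cup T_h$. Call $j\in[d]$ \emph{dirty} if $|M_{ja}|\ge K^{-5}$ for
some $a$, where $a=j$ is allowed.

\begin{lemma}\label{lem:few}
Whp: (a) $\|\Sigma_Z\|_2\lesssim1$ for all $Z\subseteq W$ with $|Z|\le K^6$; (b) $|W\cap U'|\le K^5$ and
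$q|U'|\le K^5$; (c) at most $N^2K^{33}$ columns are dirty.
\end{lemma}
\begin{proof}
Work with functions on $[N]^2$ under the uniform measure, and let $\psi(i,i')=N^2w_iw_{i'}\le4$. Then
$$\Sigma_{ab}=\langle\sqrt\psi D_a,\sqrt\psi D_b\rangle,\qquad M_{ab}=\langle\psi,D_aD_b-\one[a=b]\rangle.$$
The functions $D_a$ and $D_aD_b-\one[a=b]$ do not depend on $w$ and have norm $O(L^2)$, so
Lemma~\ref{lem:transfer} applies to either family after rescaling. Given $W$, the set $T_*$ contains its
elements independently with probability at least $1/(h+2)\gtrsim1$.

(a) We have $\|\Sigma_Z\|_2=\sup_{\|z\|\le1}\sum_{a\in Z}\langle\sqrt\psi z,D_a\rangle^2$. By
Lemma~\ref{lem:filter}, this is $O(1)$ for $Z\subseteq T_*$ of size at most $K^{12}$. So for $\lambda\ge K^{-3}$,
only $O(\lambda^{-2})$ elements $a\in T_*$ have $|\langle\sqrt\psi z,D_a\rangle|\ge\lambda/2$. By
Lemma~\ref{lem:transfer}, the number of elements of $W$ reaching $\lambda$ is $\lesssim\lambda^{-2}$. Sum over
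the $O(L)$ scales $\lambda$. The terms below $K^{-3}$ contribute at most $1$.

(b) Join $a,b\in W$ if $|A_{ab}|\ge1/K$. By Lemmas~\ref{lem:filter} and~\ref{lem:transfer}, matchings in this
graph have size $\lesssim K^2$. By (a), degrees are $\lesssim K^2$. So $\lesssim K^4$ vertices are not isolated,
and these include $W\cap U'$. Since $T_1$ is independent of $U'$, Fact~\ref{fact:chernoff} gives
$q|U'|\lesssim K^4$.

(c) Apply the same two lemmas to $F\subseteq[d]$ with $\lambda=K^{-11}$. The union $Q$ of a largest disjoint
family has size $\lesssim N^2K^{22}$, and $|M_{ab}|<K^{-11}$ for all $a,b\notin Q$. If $Z$ avoids $Q$ and
$|Z|\le K^{11}$, then $\|\Sigma_Z\|_2\le2$. Since $\Sigma\succeq0$, every $a$ then satisfies
$\sum_{b\in Z}\Sigma_{ab}^2\le\Sigma_{aa}\|\Sigma_Z\|_2\lesssim1$. So each $a\in Q$ makes $\lesssim K^{10}$
columns outside $Q$ dirty.
\end{proof}

\begin{lemma}\label{lem:estimate}
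After $\lesssim d/\kappa$ entries are read once, membership in a set $U_{t+1}$ that whp meets the
requirements of Step 4 can be decided by reading $\lesssim1/\alpha$ entries of the column in question.
\end{lemma}
\begin{proof}
Let a test $P$ be supported on $Z\subseteq W\cap U'$. The restriction of $A_j$ to $Z$ is the mean of
$D_jD_{Z\setminus\{j\}}$ under $w\otimes w$. By Lemma~\ref{lem:few}(a,b), this random vector has covariance at
most $VI$ with $V\lesssim1$. Let $u,u'$ be two independent averages of $n'$ copies of it. Then $u^TPu'$ has
mean $\pi=A_j^TPA_j$. Since $P^2\preceq P$, its variance is at most $(V/n')^2+2\pi V/n'$. With
$n'=O(V/\alpha)$, the median of $L^2$ repetitions whp distinguishes $\pi>\alpha$ from $\pi\le\alpha/2$.
The same rows serve all tests, and the columns in $Z$ are already known.

For each $\tau$, one list of $\lesssim\tau^{-2}$ random pairs of rows whp estimates all $A_{ja}$ to within
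$\tau/8$. Reading the columns $F_\tau$ in these rows costs $\lesssim d/\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
\emph{Cost.} If $A_j^TPA_j\ge\alpha/2$ for a test supported on at most $K^5$ columns, then
$A_{ja}^2\ge\alpha/(2K^5)$ for some $a$. So all members of $U_{t+1}$ are dirty, as are the columns added in
Step 5 for their variance.

Suppose that $K^3$ columns outside $S$, none dirty, are added for their mean. Let $e$ be the normalized sign
vector of $\bar y$ on them. Along $e$, the weighted rows have mean at least $\sqrt K/2$ and variance at most
$2$. The good matrix has mean and variance $O(1)$ along $e$, by Definition~\ref{def:good}. These two
distributions are within total variation distance $O(\eps)$, which contradicts Chebyshev's inequality.

By Lemma~\ref{lem:few}(c), the output and all $U_t$ with $t\ge1$ therefore have size $K^{O(1)}$. Reading the
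drawn columns in full costs $K^{O(1)}$, and reading $F$ costs $O(d)+K^{O(1)}$. Step 5 costs
$\lesssim dk/\eps^2$. Finding a $q_{t+1}$-draw from $U_{t+1}$ costs
$\lesssim dq_{t+1}/\alpha_t\le g^3dk/\eps^2$. This includes listing $U_\ell$, and \eqref{eq:cost} follows.
Evaluating the tests takes time $dK^{O_\delta(1)}$, and everything else takes time
$d^2K^{O(1)}+K^{O_\delta(1)}$.

\emph{Correctness.} Each element of $S$ missing from the output lies in some $U_t\setminus U_{t+1}$. Group these
elements by the first such $t$ and by whether they lie in that stage's set $U'$. Let $Z$ be a group, and use
the weighting of its stage. Step 5 gives $\|\bar y_Z\|_2\le\eps$ and $|M_{jj}|\le\eps$ for $j\in Z$.
Write $A=A^{\rm hi}+A^{\rm lo}$, where $A^{\rm hi}$ holds the entries of absolute value above $\sqrt\alpha$.

If a column $j$ has more than $\kappa/\tau^2$ entries with $|A_{ja}|\ge\tau$, then whp $F_\tau$ contains such an
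$a$, and $j\in U_{t+1}$. So $\|A^{\rm hi}_j\|_2^2\lesssim\kappa$ for $j\in Z$. Thus
$\|A_Z^{\rm hi}\|_F\lesssim\sqrt{k\kappa}=\eps/g$, and this norm is at most $\eps$.

It remains to show $\|A^{\rm lo}_Z\|_2\le2\eps$. If $t=0$, the norm is at most $k\sqrt{\alpha_0}=\eps/g$.
If $t\ge1$ and $Z\subseteq U'$, we apply Theorem~\ref{thm:tests}. This is legitimate because $T_1,\dots,T_h$ are
independent of $A$ and $U'$. It bounds the norm by $\lesssim\sqrt{\alpha gk/q}=\eps/\sqrt g$. Finally, whp
each $j\in U_t\setminus U'$ has at most $L^2/q$ elements $a\in U_t$ with $|A_{ja}|\ge1/K$. So if $t\ge1$ and $Z$
avoids $U'$, the absolute row sums of $A_Z^{\rm lo}$ are at most
$k/K+L^2\sqrt\alpha/q\le\eps+L^2\sqrt{k\kappa}\le2\eps$.
\end{proof}

\section{Building the Tests}\label{sec:tests}

In this section we prove Theorem~\ref{thm:tests}. All draws are $q$-draws from $U$. We measure a set by the
expected size of its intersection with a draw, and write
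$$\vol B=q|B|,\qquad\int_Bf=q\sum_{j\in B}f(j).$$
We also write $\Gamma_\tau(j)=\{a:|C_{ja}|\ge\tau\}$ and $\deg_\tau(j,B)=\vol(\Gamma_\tau(j)\cap B)$. For sets $R,B$
and draws $T,T'$, let
$$G_{B,T}(j,j')=\sum_{a\in B\cap T}C_{ja}C_{j'a},\qquad
Q_j(R,B;T,T')=\sum_{j'\in R\cap T'}G_{B,T}(j,j')^2 .$$
A number is \emph{dyadic} if it is a power of two in $[K^{-10},K^{10}]$. The algorithm of
Theorem~\ref{thm:tests} consists of independent runs of Algorithm~\ref{alg:run}.

\begin{algorithm}[ht]
\caption{One Run of the Test Generator}\label{alg:run}
Start with the family $\mathcal D=\{U,\emptyset\}$ and perform $O_\delta(1)$ rounds. In each round take fresh
draws $T_i,T_i'$ for $i\le L^2$. For all $R,B\in\mathcal D$, all $i$, and all dyadic $\tau,t$:
\begin{enumerate}[itemsep=2pt]
\item List the following tests, normalized and omitted if zero: $e_ae_a^T$ for each $a\in T_i$; the identity on
$B\cap T_i$; and the submatrix of $\sum_{b\in B\cap T_i'}C_bC_b^T$ on $R\cap T_i$.
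\item Add to $\mathcal D$ the set of elements not yet flagged, the sets $R\cap B$ and $R\setminus B$, and
$$\{j:|\Gamma_\tau(j)\cap B\cap T_i|\ge t\},\qquad\{j:\mathrm{median}_{i'}\,Q_j(R,B;T_{i'},T'_{i'})>t\}.$$
For every element $a$ drawn so far, also add $\Gamma_\tau(a)$ and $\{j:|G_{B,T_i}(a,j)|\ge t\}$.
\end{enumerate}
\end{algorithm}

We call the sets in $\mathcal D$ \emph{built}. There are $K^{O_\delta(1)}$ of them. Whether $j$ belongs to a built
set is determined by the entries among $j$ and the drawn elements. The algorithm needs membership only for
drawn elements, so it has the input and running time claimed. It tries every combination of the operations.
The analysis may therefore choose among built sets using information that the algorithm does not have.

\subsection{Consequences of Not Being Flagged}

We use three observations. The first two hold whp by Fact~\ref{fact:chernoff}.
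\begin{enumerate}[label=(B\arabic*)]
\item If $B$ is built and $\tau$ and $t\ge L^3$ are dyadic, the next round builds a set that contains
$\{j:\deg_\tau(j,B)\ge t\}$ and is contained in $\{j:\deg_\tau(j,B)\ge t/16\}$. It is the set with
count threshold $t/4$.
\item If $B$ is built and $\vol B\le m$ with $m\ge1$, every $j$ still unflagged after the next round has
$\int_BC_{ja}^2\,da\lesssim\sqrt m$. This follows from the identity test. In particular
$\deg_\tau(j,B)\lesssim\tau^{-2}\sqrt m$.
\item Let $y:U\to[0,K^{10}]$, let $\vol J\le k$, and suppose $\int_Jy\ge1$. For some dyadic $t$, the set
$B=\{y\ge t\}$ satisfies $\vol(B\cap J)^2/\vol B\gtrsim(\int_Jy)^2/\int_Uy^2$. Indeed, some $t$ has
$t\vol(B\cap J)\gtrsim\int_Jy$, and every $t$ has $t^2\vol B\le\int_Uy^2$.
\end{enumerate}
The tests $e_ae_a^T$ ensure that $A_j$ and $C_j$ agree on $T_i$ whenever $j$ is unflagged. To \emph{prune} a built
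set is to intersect it with the unflagged set of a later round. The result is again built.

\begin{lemma}\label{lem:prune}
Let $R,B$ be built, with volumes at most $r,m$, where $r,m\ge1$. Whp, within $O_\delta(1)$ rounds:
\begin{enumerate}[label=(\alph*)]
\item For dyadic $\tau\le1$ and $x=\tau^{-2}$, the set $R$ can be pruned, in a way that does not depend on $B$, so
that every $a$ that remains unflagged satisfies
$$\int_{\Gamma_\tau(a)\cap B}\deg_\tau(j,R)\,dj\lesssim x\sqrt m+g^{1/4}x^2r.$$
\item Both sets can be pruned so that $\int_BC_{ja}^2\,da\lesssim\sqrt m$ for all $j\in R$, and
$$\int_R\E_{T,T'}Q_j(R,B;T,T')\,dj\lesssim g^{1/4}m(m+r).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts use the following remark. If $c\ge1$, $y_0\le cK^{O(1)}$ and $y_{i+1}\lesssim\sqrt{cy_i}$, then
$y_i\lesssim g^{1/4}c$ after $O_\delta(1)$ steps.

(a) Fix a dyadic $t\in[L^3,r]$ and start with $H_0=U$. Given $H_i$, let $y_i=\max(1,\vol H_i)$. By (B2), prune
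$R$ so that its members have degree $\lesssim x\sqrt{y_i}$ into $H_i$. Let $H_{i+1}$ be the intersection of $H_i$
with the set that (B1) gives for $R$ and $t$. Counting edges between $R$ and $H_{i+1}$ gives
$t\vol H_{i+1}\lesssim rx\sqrt{y_i}$. So we reach a built set $H$ of volume $\lesssim g^{1/4}(rx/t)^2$. As $R$ only
shrinks, $H$ contains all $j$ with $\deg_\tau(j,R)\ge t$. Do this for all $t$ in parallel. By (B2) for $H$, the
elements of degree in $[t,2t)$ contribute $\lesssim t\cdot x\cdot g^{1/8}rx/t$ to the integral. By (B2) for $B$,
those of degree below $L^3$ contribute $\lesssim x\sqrt m$.

(b) By (B2), prune so that $\int_BC_{ja}^2\,da\lesssim\sqrt m$ on $R$ and $\int_RC_{ja}^2\,dj\lesssim\sqrt r$ on $B$.
Put
$$z_a=\int_B\Big(\int_RC_{ja}C_{jb}\,dj\Big)^2db,\qquad
Z=\int_Bz_a=\int_R\int_R\Big(\int_BC_{ja}C_{j'a}\,da\Big)^2 .$$
We have $\E G_{B,T}(j,j')^2\le(\int_BC_{ja}C_{j'a})^2+\int_BC_{ja}^2C_{j'a}^2$. Hence
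$\int_R\E Q_j\lesssim Z+mr$, and it suffices to make $Z$ small.

Let $P$ be the submatrix of $\sum_{b\in B\cap T'}C_bC_b^T$ on $R\cap T$. The same calculation bounds its
off-diagonal entries, and each diagonal entry has second moment $\lesssim m$. So
$\E\|P\|_F^2\lesssim Z+mr$. Fix $a\in B$ and let $f(b)=\sum_{j\in R\cap T}C_{ja}C_{jb}$, so that
$C_a^TPC_a=\sum_{b\in B\cap T'}f(b)^2$. As a random element of $L^2(B)$, the function $f$ has a mean of squared
norm $z_a$. Its total variance is at most $\int_RC_{ja}^2\int_BC_{jb}^2\,db\,dj\lesssim\sqrt{rm}$. Also, whp
$f(b)^2\lesssim r$ for all $b\in B$, by Cauchy--Schwarz. Markov's inequality, and Fact~\ref{fact:chernoff} for
$T'$, show that with probability at least $1/2$,
$$\|P\|_F^2\lesssim Z+mr\qquad\text{and}\qquad z_a\lesssim C_a^TPC_a+r+\sqrt{rm}.$$
Whp this holds for one of the $L^2$ pairs of draws in the next round. If $a$ stays unflagged, then
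$C_a^TPC_a\le\|P\|_F$, so $z_a\lesssim\sqrt Z+m+r$. Pruning $B$ therefore replaces $Z$ by a value
$\lesssim m\sqrt Z+m(m+r)$. Apply the remark with $c=m(m+r)$ and $y=Z+c$.
\end{proof}

\subsection{Reduction to Pieces}

For $\Pi\subseteq U$, let $\gamma(\Pi)$ be the maximum of $|\sigma^TC\sigma|/\|\sigma\|_1^{3/2}$ over nonzero
$\sigma\in\{0,\pm1\}^\Pi$. Call $\Pi$ a \emph{piece} if $|\Pi|\le k$, the maximum is attained by a vector $\sigma$
with full support, and $q\gamma(\Pi)^2\ge g$. For a piece, put $s=\vol\Pi$ and $\theta=\gamma(\Pi)/\sqrt{|\Pi|}$.
Let $\widetilde C_{ja}=\pm\sigma_j\sigma_aC_{ja}$, with the global sign that makes the average entry on
$\Pi\times\Pi$ equal to $\theta$. Then
\begin{equation}\label{eq:piece}
\theta\le1,\qquad s\le k,\qquad\theta^2s\ge g.
\end{equation}

\begin{lemma}\label{lem:piece}
If $|S|\le k$ and $S$ contains no piece, then $\|C_S\|_2\lesssim\sqrt{gk/q}$. If $\Pi$ is a piece, then for all
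$a\in\Pi$ and $X,Y\subseteq\Pi$,
\begin{equation}\label{eq:mixing}
\int_\Pi\widetilde C_{ja}\,dj\ge\frac{\theta s}2,\qquad
\int_Y\Big|\int_X\widetilde C_{jb}\,db\Big|\,dj\le4\theta s\sqrt{\vol X\vol Y}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma=\gamma(S)$. Let $x,y$ be sign vectors with supports $X,Y\subseteq S$, where $1\le|X|\le|Y|$. The
vectors $z_\pm=(x\pm\frac{|X|}{|Y|}y)/2$ have entries in $[-1,1]$ and $\ell_1$ norm at most $|X|$. Round their
entries independently and without bias to $\{0,\pm1\}$. Since $C$ has zero diagonal,
$|z_\pm^TCz_\pm|\le\gamma(|X|^2+|X|)^{3/4}\le2\gamma|X|^{3/2}$. Subtracting the two quadratic forms gives
$$|x^TCy|\le4\gamma|X|^{1/2}|Y|\le4\gamma\sqrt{|S||X||Y|}.$$
For $S=\Pi$ this is the second inequality in \eqref{eq:mixing}. Splitting arbitrary unit vectors by the binary
magnitude of their entries gives $\|C_S\|_2\lesssim\gamma\sqrt k$. If $S$ contains no piece, then $q\gamma^2<g$,
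since otherwise the support of a maximizer would be a piece.

Finally, let $\Pi$ be a piece of size $n$ and let $\gamma=\gamma(\Pi)$. Deleting $a$ gives
$\gamma n^{3/2}-2\sum_j\widetilde C_{ja}\le\gamma(n-1)^{3/2}$. So $\sum_j\widetilde C_{ja}\ge\gamma\sqrt n/2=\theta n/2$.
\end{proof}

\begin{proposition}\label{prop:run}
For each fixed piece $\Pi$, whp one run flags a subset of $\Pi$ of volume $\gtrsim s$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
By Proposition~\ref{prop:run}, there is $p\gtrsim1$ such that every piece has an element that one run flags with
probability at least $p$. Let $S_*$ consist of the elements of $S$ flagged with probability less than $p$. It
contains no piece. After $L^2/p$ independent runs, whp $S_0\subseteq S_*$. Now apply Lemma~\ref{lem:piece}.
\end{proof}

\subsection{Improving a Cover}

Fix a piece $\Pi$. A \emph{cover of quality $\phi$} is a family of disjoint nonempty \emph{cells}
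$X_c\subseteq\Pi$ with built sets $B_c\supseteq X_c$, such that $b_c=\vol X_c$ and $m_c=\vol B_c$ satisfy
$$b_c^2\ge\phi\,m_c\ \text{ for all }c,\qquad\sum_cb_c\ge\eta s\ \text{ for some }\eta\gtrsim1.$$
Note that $\phi\le b_c\le m_c$ and $b_c\le k$. We also allow the \emph{trivial cover}. Its cells are the singletons
of $\Pi$, with $B_c=X_c$ not required to be built, and we assign it $\phi=\eta=1$.

\begin{lemma}\label{lem:step}
Suppose we have the trivial cover or a cover of quality $\phi\ge1$. Whp, after $O_\delta(1)$ more rounds, either
the flagged part of $\Pi$ has volume $\gtrsim s$, or there is a cover of quality $\sqrt g\,\phi$.
\end{lemma}

Quality cannot exceed $k$, so $O(1/\delta)$ applications prove Proposition~\ref{prop:run}. The number of
applications is constant, so all hidden factors remain $L^{O_\delta(1)}$.

Call a built set $B$ \emph{useful for $Y_0$} if $X=(B\cap\Pi)\setminus Y_0$ is nonempty and
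$(\vol X)^2\ge\sqrt g\,\phi\vol B$. We construct the new cover greedily: $Y_0$ is the union of the new cells so far,
and a useful set supplies the next cell $X$.

Let $X_*=\bigcup_cX_c$ and $\zeta=\eta/L^2$. For each dyadic $\tau\in[\zeta\theta,1]$, put $\Delta=\zeta\theta s/\tau$.
Consider weights $\omega:\Pi\times X_*\to[0,1]$, supported on pairs with $|C_{ja}|\ge\tau$, that maximize
$\iint\omega$ subject to
\begin{equation}\label{eq:weights}
\int\omega_{ja}\,da\le\Delta\ \ \forall j,\qquad\int\omega_{ja}\,dj\le\Delta\ \ \forall a,\qquad
\int_{X_c}\omega_{ja}^2\,da\le1\ \ \forall j,c.
\end{equation}
The first two integrals are the \emph{loads} of $j$ and $a$. We are in the \emph{sparse case} if the maximum is at
least $\zeta s\Delta$ for some $\tau$, and in the \emph{dense case} otherwise.

\subsection{Proof of Lemma~\ref{lem:step}: the Dense Case}

We first show that sampling a cell preserves its signed sums. Let $\xi=\eta/2000$. Call an element
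\emph{saturated} if one of its load constraints is tight for some $\tau$. The saturated elements have volume
$O(L\zeta s)\le\xi s$. Let $E\subseteq\Pi$ be any set that contains them and has volume at most $2\xi s$. Put
$X_c'=X_c\setminus E$, $X'=\bigcup_cX_c'$, and
$$h_{jc}=\int_{X_c'}\widetilde C_{ja}\,da,\qquad n_{jc}=\E_T\Big(\sum_{a\in X_c'\cap T}C_{ja}^2\Big)^{1/2}.$$

Let $j\in\Pi\setminus E$ and $d_{\tau c}=\deg_\tau(j,X_c')$. On $X_c$, move $\omega_{j\cdot}$ slightly towards the
function that equals $\min(1,d_{\tau c}^{-1/2})$ on $\Gamma_\tau(j)\cap X_c'$ and $0$ elsewhere. This preserves
\eqref{eq:weights}. By maximality, $\int_{X_c}\omega_{ja}\,da\ge\min(d_{\tau c},\sqrt{d_{\tau c}})$. The right side
bounds $\E_T|\Gamma_\tau(j)\cap X'_c\cap T|^{1/2}$. Splitting the entries by size therefore gives
$$\sum_cn_{jc}\le2\zeta\theta s+\sum_\tau2\tau\sum_c\min(d_{\tau c},\sqrt{d_{\tau c}})=O(L\zeta\theta s).$$
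Let $Y_0\subseteq\Pi$ have volume at most $\xi s$, and let $Y=\Pi\setminus(E\cup Y_0)$. Since $\vol X'\ge\eta s/2$,
\eqref{eq:mixing} gives
$$\sum_c\int_Yh_{jc}\,dj\ \ge\ \tfrac12\theta s\vol X'-4\theta s\sqrt{3\xi s\vol X'}\ \ge\ \tfrac14\theta s\vol X'.$$
As $L\zeta=\eta/L$ and $\sum_cb_c\le s$, it follows that \emph{for every such $Y_0$} some cell satisfies
\begin{equation}\label{eq:signal}
\int_Y(|h_{jc}|-20n_{jc})_+\,dj\gtrsim\theta s\,b_c .
\end{equation}
For singletons $|h_{jc}|=n_{jc}$. So the trivial cover is never in the dense case.

\paragraph{Layers.}
Do the following for each cell, with $m$ equal to $m_c$ rounded up to a power of two. Start with $R_0=U$ and
$B^{(0)}=B_c$. Given $R_i$ and $B^{(i)}$, prune them by Lemma~\ref{lem:prune}(b) to $R_i'$ and $B^{(i+1)}$. Let
$R_{i+1}$ consist of the $j\in R_i'$ for which the median of $Q_j(R'_i,B^{(i+1)};\cdot,\cdot)$ in a fresh round
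exceeds $gm$. Call $R_i'\setminus R_{i+1}$ the $i$th \emph{layer}.

Whp $\pr[Q_j>gm]\ge1/3$ for $j\in R_{i+1}$, and $\pr[Q_j\le gm]\ge1/3$ for $j$ in the layer. By the first fact and
Lemma~\ref{lem:prune}(b), $\vol R_{i+1}\lesssim g^{-3/4}(m+\vol R_i)$. After $O(1/\delta)$ steps we reach a
\emph{remainder} of volume $\lesssim g^{-3/4}m$. Every unflagged element lies in a layer or in the remainder.

If the flagged part of $\Pi$ now has volume above $\xi s$, we are done. Otherwise, let $E$ consist of the flagged
and the saturated elements of $\Pi$. Then $X'_c\subseteq B^{(i)}$ for every $i$.

For $j\in\Pi$ in the $i$th layer of cell $c$, abbreviate $G=G_{B^{(i+1)},T}$ and
$\widetilde h_j=\sum_{a\in X_c'\cap T}\widetilde C_{ja}$. Call the draw $T$ \emph{accurate} for $(c,j)$ if
$$\int_{R_i'}G(j,j')^2\,dj'\lesssim gm\qquad\text{and}\qquad|\widetilde h_j|\ge|h_{jc}|-20n_{jc}.$$
Whp $G(j,j')^2\lesssim m$ on $R_i'\times R_i'$, by Cauchy--Schwarz. So $\pr[Q_j\le gm]\ge1/3$ and
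Fact~\ref{fact:chernoff} for $T'$ give the first condition probability at least $1/4$. By symmetrization,
$\E|\widetilde h_j-h_{jc}|\le2n_{jc}$, so the second condition fails with probability at most $1/10$. Hence in the
next round, whp, each $(c,j)$ has at least $L^2/10$ accurate draws among $T_1,\dots,T_{L^2}$.

\paragraph{Finding a useful set.}
Let $Y_0$ have volume at most $\xi s$, and take a cell satisfying \eqref{eq:signal}. A constant fraction of the
integral comes from the remainder or from a single layer.

If it comes from the remainder $R$, then \eqref{eq:mixing} gives $\vol(R\cap Y)\gtrsim b_c$. Hence
$\vol(R\cap Y)^2/\vol R\gtrsim g^{3/4}\phi$, and $R$ is useful.

Otherwise it comes from layer $i$. Averaging over the draws, we find a draw $T$ and a set $J\subseteq Y$ in that
layer, with $T$ accurate for all $j\in J$, such that $\int_J|\widetilde h_j|\gtrsim\theta sb_c$. Apply
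Cauchy--Schwarz to the restriction of $\int_J\mathrm{sign}(\widetilde h_j)\sigma_jC_j\,dj$ to $B^{(i+1)}\cap T$.
This gives
$$\int_J\int_J|G(a,j)|\ \ge\ \frac{(\int_J|\widetilde h_j|)^2}{|X_c'\cap T|}\ \gtrsim\ \theta^2s^2b_c .$$
By \eqref{eq:piece}, some $a\in J$ has $\int_J|G(a,j)|\,dj\gtrsim gb_c$. It also has
$\int_{R_i'}G(a,j)^2\,dj\lesssim gm$. By (B3), some set $R_i'\cap\{j:|G(a,j)|\ge t\}$ has ratio $\gtrsim g\phi$.
If $a$ is drawn, this set is built and is useful. Call an element of $\Pi$ a \emph{seed for $Y_0$} if it yields a
useful set in this way when drawn. We have shown that either a remainder is useful for $Y_0$, or there is a
seed for $Y_0$ outside $Y_0$.

\paragraph{Drawing the seeds.}
Suppose $\vol Y_0\le\xi s/2$ and no remainder is useful for $Y_0$. Then the seeds have volume at least $\xi s/2$.
Otherwise we could add all of them to $Y_0$ and apply the last statement, and a set useful for the larger $Y_0$ is
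useful for the original one.

The draw $T_1'$ is independent of everything used so far. It can be coupled to contain, whp, $\lfloor s/2\rfloor$
independent uniform elements of $\Pi$. Run the greedy construction, taking a useful remainder whenever there is
one and otherwise exposing the next of these elements. While $\vol Y_0\le\xi s/2$, each exposed element is a seed
with probability at least $\xi/2$, and a seed adds a cell of volume at least $\sqrt g$. Since $\xi s\ge L^2$, whp the
volume of $Y_0$ passes $\xi s/2$ before the elements run out. This is the required cover.\qed

\subsection{Proof of Lemma~\ref{lem:step}: the Sparse Case}\label{sec:sparse}

Fix $\tau$ and $\omega$ with $\Omega_0:=\iint\omega\ge\zeta s\Delta$. We drop the subscript $\tau$ and put
$x=\tau^{-2}$. By \eqref{eq:piece},
\begin{equation}\label{eq:Delta}
\Delta\gtrsim g,\qquad\Delta^2/s\gtrsim gx .
\end{equation}
Sample $(j,a)$ with density $\omega_{ja}/\Omega_0$. Let $b$ be an independent copy of $a$ given $j$, and let $j'$ be
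an independent copy of $j$ given $a$. In this subsection $\pr$ refers to this experiment.

Let $\beta>0$ be a small constant depending on $\delta$. Call $j$ or $a$ \emph{thin} if its load is below
$\beta\zeta\Delta/2$. Each is thin with probability at most $\beta/2$. The density of $a$ is at most $1/(\zeta s)$.
We are done if the flagged part of $\Pi$ ever reaches volume $\beta\zeta s$, so we may assume throughout that
$\pr[a\text{ is flagged}]\le\beta$.

Given built sets $B(a)$ for $a\in X_*$, write $\mathrm{co}(a,b)=\deg(b,\Gamma(a)\cap B(a))$. The key step is to
choose these sets so that they keep the neighbors in $\Pi$ but leave few common neighbors overall.

\begin{lemma}\label{lem:codeg}
Whp, after $O_\delta(1)$ rounds there are built sets $B(a)$ with
$$\pr[\,j\in B(a)\text{ and }\mathrm{co}(a,b)<gx^2\,]\ge\beta.$$
\end{lemma}
\begin{proof}
We maintain built sets $R(j)$ and $B(a)$, a size bound $y$, and an error $e$, with
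$$\vol R(j)\le y/x,\qquad\vol B(a)\le y^2,\qquad e=\pr[a\notin R(j)]+\pr[j\notin B(a)].$$
Initially all the sets equal $U$, $y=xK^5$, and $e=0$. Suppose that $y\ge x$ and that the current sets $B(a)$ fail
the conclusion. We show how to divide $y$ by $g^{1/4}$ while the error grows to $O(e+\beta)$.

\emph{Shrinking $R$.} By assumption, $\pr[\mathrm{co}(a,b)<gx^2]\le e+\beta$. Prune each $R(j)$ by
Lemma~\ref{lem:prune}(a), which adds at most $\beta$ to the error. By (B2), we may take all remaining members to
have degree $\lesssim xy$ into every $B(a)$. For every unflagged $a$ and every $j$,
\begin{equation}\label{eq:cosum}
\int_{R(j)}\mathrm{co}(a,b)\,db=\int_{\Gamma(a)\cap B(a)}\deg(\,\cdot\,,R(j))\lesssim g^{1/4}xy .
\end{equation}
Define $\mathrm{loss}(j,a)$ to be $1$ if $a$ is flagged at this point, and $\pr[\mathrm{co}(a,b)<gx^2\mid j,a]$
otherwise. Its mean is at most $e+2\beta$. If $j$ is not thin, the elements $a$ with
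$\mathrm{loss}(j,a)\le2\E[\mathrm{loss}\mid j]$ have conditional probability at least $1/2$. They therefore have
volume $\gtrsim\Delta$, and whp a fresh draw contains one of them, say $a_j$.

If $j$ is thin or $a_j$ was flagged, set $R^+(j)=\emptyset$. Otherwise $\Gamma(a_j)\cap B(a_j)$ is built. Apply (B1) to
it with $t=gx^2$, and let $R^+(j)$ be the intersection of the result with $R(j)$. Then \eqref{eq:cosum} and the
choice of $a_j$ give
$$\vol R^+(j)\lesssim g^{-3/4}y/x,\qquad\pr[b\notin R^+(j)]=O(e+\beta).$$
The pair $(j,b)$ has the same law as $(j,a)$.

\emph{Shrinking $B$.} Apply (B1) to $R^+(j)$ with $t=L^3$, and let $B(a,j)$ be the intersection of the result with
$B(a)$. Counting edges gives $\vol B(a,j)\lesssim xy\vol R^+(j)\lesssim g^{-3/4}y^2$.

Outside an event of probability $O(e+\beta)$, we have $j'\in B(a)$, $a\in R^+(j)$, and $a$ is not thin. If also
$j'\notin B(a,j)$, then $a$ lies in $\Gamma(j')\cap R^+(j)$, and this set has volume below $L^3$. The triple
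$(j,a,j')$ has density $\lesssim1/(s\Delta^2)$ when $a$ is not thin. Integrating over $j,j'\in\Pi$, this last event
has probability $\lesssim s/\Delta^2\lesssim1/g$, by \eqref{eq:Delta}. So $\pr[j'\notin B(a,j)]=O(e+\beta)$.
Since $j$ and $j'$ are independent given $a$, we can fix the best $j$ for each $a$ and set $B^+(a)=B(a,j)$.

The sets $R^+,B^+$ satisfy the size bounds with $y/g^{1/4}$ in place of $y$. If the conclusion keeps failing, then
after $O(1/\delta)$ steps we have $y<x$, and $e\le1/2$ if $\beta$ is small enough. But $\vol R(j)\le1$ for all $j$
implies $\pr[a\in R(j)]\le s/\Omega_0\le1/(\zeta\Delta)<1/2$. This is a contradiction.
\end{proof}

Take these sets $B(a)$, and put
$$\lambda(j,a,b)=\omega_{ja}\,\omega_{jb}\,\one[j\in B(a)]\,\one[\mathrm{co}(a,b)<gx^2].$$
Discarding thin $j$ in Lemma~\ref{lem:codeg} gives $\iiint\lambda\gtrsim s\Delta^2$. Each $j$ has
$\iint\lambda\,da\,db\le\Delta^2$. So there is a set $Y_1\subseteq\Pi$ of volume $\gtrsim s$ on which
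$\iint\lambda\,da\,db\gtrsim\Delta^2$.

Take a fresh draw $T'$. For $a\in T'\cap X_*$, the complement of the set from (B1) with $t=16gx^2$ is a built set
$\Lambda(a)$. It contains all $b$ with $\mathrm{co}(a,b)<gx^2$, and only $b$ with $\mathrm{co}(a,b)<16gx^2$. Take a
draw $T$ from a later round, and define
$$y_{a,c}(j)=\one[j\in\Gamma(a)\cap B(a)]\cdot|\Gamma(j)\cap B_c\cap\Lambda(a)\cap T|^{1/2}.$$
The level sets of these functions are built. For the trivial cover, only the $\lesssim s$ cells $\{b\}$ with $b\in T$
matter, and their nonempty level sets are $\Gamma(a)\cap B(a)\cap\Gamma(b)$. In that case we keep only these cells and
set $b_c=m_c=1$ below. In both cases $\sum_cb_c\lesssim s$, and
\begin{equation}\label{eq:ynorm}
\int_Uy_{a,c}^2=\sum_{b\in B_c\cap\Lambda(a)\cap T}\mathrm{co}(a,b)\lesssim gx^2m_c .
\end{equation}

Apply Fact~\ref{fact:chernoff} first to $T'$ and then to $T$. In both applications the terms are $\lesssim\Delta$, so
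whp every $j\in Y_1$ has $\sum_{a\in T'}\sum_{b\in T}\lambda(j,a,b)\gtrsim\Delta^2$. By the last constraint in
\eqref{eq:weights}, whp $\sum_{b\in X_c\cap T}\omega_{jb}^2\lesssim1$. Cauchy--Schwarz then gives
$\sum_{b\in X_c\cap T}\lambda(j,a,b)\lesssim y_{a,c}(j)$. Hence $\sum_{a,c}y_{a,c}(j)\gtrsim\Delta^2$ on $Y_1$.

Let $Y_0$ be any set of volume at most $\frac12\vol Y_1$. There are $\lesssim s$ choices of $a$, so some pair $(a,c)$
satisfies
$$\int_{Y_1\setminus Y_0}y_{a,c}\gtrsim b_c\Delta^2/s\gtrsim gx\,b_c .$$
By (B3) and \eqref{eq:ynorm}, a level set of $y_{a,c}$ has ratio $\gtrsim(gxb_c)^2/(gx^2m_c)\ge g\phi$. It is useful
for $Y_0$. The greedy construction therefore covers volume $\frac12\vol Y_1\gtrsim s$. This proves
Lemma~\ref{lem:step}, and with it Theorem~\ref{thm:tests}.\qed

\section{Robust Sparse PCA}\label{sec:pca}

We now prove Theorem~\ref{thm:pca}. Let $S$ be the support of $v$. We may assume that $\eps\log(1/\eps)/\rho$ is
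smaller than a suitable constant depending on $\delta$, since otherwise any unit vector will do. Choose $N$ random
rows $x_1,\dots,x_N$ and clip their entries to $[-L,L]$. As before, whp at most $2\eps N$ of them differ from the
clean rows $x_i^\circ$. For nonempty $Z\subseteq S$, let $e_Z=v_Z/\|v_Z\|_2$. Whp, for all $Z$, the numbers
$\langle e_Z,x_i^\circ\rangle$ are regular and have second moment at least $1+\rho\|v_Z\|_2^2-\eps$.

\paragraph{First pass.}
The clean matrix is whp good for $S$. Let $H_1$ be the output of Algorithm~\ref{alg:screen}. For a part $Z$ of
$S\setminus H_1$, the numbers $y_i=\langle e_Z,x_i\rangle$ satisfy $\E_wy^2\le1+5\eps$. By Lemma~\ref{lem:1d}(i),
$\rho\|v_Z\|_2^2=O(\eps\log(1/\eps))$. So $\|v-v_{H_1}\|_2$ is a small constant, and Lemma~\ref{lem:final} gives a
vector supported on $H_1$ within distance $1/100$ of $\pm v$.

Keep its $k$ largest entries and round it to a fixed $(1/100)$-net of the unit sphere on those coordinates. We
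obtain a unit vector $\widetilde v$, supported on $H_1$, with $|\langle\widetilde v,v\rangle|\ge1/2$. It belongs to a
fixed set of $d^{O(k)}$ vectors.

\paragraph{Second pass.}
Read the support of $\widetilde v$ in all $N$ rows. Let $Y$ have the rows
$\mathrm{sign}(\langle\widetilde v,x_i\rangle)\,x_i$, restricted to the columns outside $H_1$. For fixed $\widetilde v$
and $j$ outside its support, a clean entry in column $j$ has expectation $\chi\rho v_j$, where
$$\chi=\sqrt{2/\pi}\,\frac{\langle\widetilde v,v\rangle}{\sqrt{1+\rho\langle\widetilde v,v\rangle^2}},\qquad
|\chi|\ge\frac14 .$$
The signed entries, and the signed projections on each $e_Z$, are subgaussian. By a union bound, whp all their
empirical means are within $K^{-2}$ of their expectations, for every $\widetilde v$ in the net. Together with
Lemma~\ref{lem:good}, this shows that the clean version of $Y$ is good for $S\setminus H_1$.

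Let $H_2$ be the output of Algorithm~\ref{alg:screen} on $Y$, and let $H=H_1\cup H_2$. For a part $Z$ of
$S\setminus H$, put $y_i=\langle e_Z,Y^{(i)}\rangle$. Signs do not affect regularity. We have $|\E_wy|\le\eps$ and
$\E_wy^2\le1+5\eps$, while $|\avg y^\circ|\ge\rho\|v_Z\|_2/4-\eps$. Lemma~\ref{lem:1d}(ii) gives
$$\|v-v_H\|_2=O_\delta\big(\eps\sqrt{\log(1/\eps)}/\rho\big).$$
Estimating $v_H/\|v_H\|_2$ by Lemma~\ref{lem:final} completes the proof.\qed

\section{Conclusion}

When the dimension is a large enough power of $k/\eps$, a sparse mean can be estimated robustly in polynomial time
from almost as few entries as are needed without outliers. The apparent computational need for $k^2$ samples thus
affects only a small fraction of the columns. It remains open whether the factor $K^\delta$ can be made
polylogarithmic, and whether the additive term $K^{O(1)}$ can be removed while touching only
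$\widetilde O(k^2/\eps^2)$ rows.

\begin{thebibliography}{DKKLMS16}\small
\bibitem[ACD13]{ACD13} E.~Arias-Castro, E.~Cand\`es, and M.~Davenport. On the fundamental limits of adaptive
sensing. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem[BB20]{BB20} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret
leakage. \emph{COLT}, 2020.
\bibitem[BCCFV10]{BCCFV10} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and A.~Vijayaraghavan. Detecting
high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.
\bibitem[BDLS17]{BDLS17} S.~Balakrishnan, S.~Du, J.~Li, and A.~Singh. Computationally efficient robust sparse
estimation in high dimensions. \emph{COLT}, 2017.
\bibitem[CDGGKS22]{CDGGKS22} Y.~Cheng, I.~Diakonikolas, R.~Ge, S.~Gupta, D.~Kane, and M.~Soltanolkotabi.
Outlier-robust sparse estimation via non-convex optimization. \emph{NeurIPS}, 2022.
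\bibitem[CSS11]{CSS11} N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir. Efficient learning with partially
observed attributes. \emph{JMLR}, 2011.
\bibitem[DKKLMS16]{DKKLMS16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust
estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem[DKKPP24]{DKKPP24} I.~Diakonikolas, D.~Kane, S.~Karmalkar, A.~Pensia, and T.~Pittas. Robust sparse
estimation for Gaussians with optimal error under Huber contamination. arXiv:2403.10416, 2024.
\bibitem[DKKPS19]{DKKPS19} I.~Diakonikolas, S.~Karmalkar, D.~Kane, E.~Price, and A.~Stewart. Outlier-robust
high-dimensional sparse estimation via iterative filtering. \emph{NeurIPS}, 2019. arXiv:1911.08085.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust
estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
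\bibitem[IP26]{IP26} G.~Iakovidis and A.~Pensia. Fast algorithms for sparse PCA and robust sparse estimation.
arXiv:2609.09701, 2026.
\bibitem[IPW11]{IPW11} P.~Indyk, E.~Price, and D.~Woodruff. On the power of adaptivity in sparse recovery.
\emph{FOCS}, 2011.
\bibitem[LRV16]{LRV16} K.~Lai, A.~Rao, and S.~Vempala. Agnostic estimation of mean and covariance.
\emph{FOCS}, 2016.
\bibitem[MAC20]{MAC20} J.~Mardia, H.~Asi, and K.~Chandrasekher. Finding planted cliques in sublinear time.
arXiv:2004.12002, 2020.
\bibitem[Pen24]{Pen24} A.~Pensia. A sub-quadratic time algorithm for robust sparse mean estimation.
arXiv:2403.04726, 2024.
\bibitem[RS19]{RS19} M.~R\'acz and B.~Schiffer. Finding a planted clique by adaptive probing.
arXiv:1903.12050, 2019.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:good}}

The bound on the entries is the Gaussian tail bound. For any $\mu$ and any signs,
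$$2|\langle P,D(i,i')D(i,i')^T-I\rangle|\le|\langle P,x_ix_i^T-I\rangle|+|\langle P,x_{i'}x_{i'}^T-I\rangle|
+|x_i^TPx_{i'}|+|x_{i'}^TPx_i|.$$
So it suffices to bound $\avg_i\langle P,x_ix_i^T-I\rangle^2$ and $\avg_{i,i'}(x_i^TPx_{i'})^2$ by a constant. For
independent Gaussian samples $x,x'$ and $\|P\|_F\le1$, we have $\E\langle P,xx^T-I\rangle^2\le9$ and
$\E(x^TPx')^2\le4$.

The two empirical quantities are quadratic forms in $P$. Their coefficients are fixed polynomials in the empirical
moments of order at most four. By truncation at $L$ and Hoeffding's inequality, whp each such moment is within
$L^{O(1)}/\sqrt N\le K^{-24}$ of its expectation. So each quadratic form differs from its population version by
$O(K^{-24})(\sum_{a,b}|P_{ab}|)^2$. This is $O(1)$ for every $P\in\mathcal P$.\qed

\section{Proof of Proposition~\ref{prop:lower}}

Suppose the algorithm reads at most $Q$ entries. Let $\mu$ equal $a=10\alpha/\sqrt k$ on a uniformly random set $S$ of
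size $k$, and let $j$ be uniform in $S$. Put $\widehat S=\{i:|\widehat\mu_i|\ge a/2\}$, and replace it by the empty set
if it has more than $2k$ elements. When the error is at most $\alpha$, at most $k/25$ coordinates have error $a/2$ or
more. Hence $\pr[j\in\widehat S]\ge\frac23\cdot\frac{24}{25}=0.64$.

Now run the algorithm with $\mu_j$ changed to $0$. Given $S\setminus\{j\}$, the index $j$ is independent of the run
and uniform among $d-k+1\ge0.9d$ columns. So $\pr[j\in\widehat S]\le2/9$, and the expected number of entries read in
column $j$ is at most $Q/(0.9d)$. By the chain rule, the Kullback--Leibler divergence of this experiment from the
first is at most $\frac{a^2}2\cdot\frac Q{0.9d}$. Pinsker's inequality gives
$Q=\Omega(d/a^2)=\Omega(dk/\alpha^2)$.\qed

\end{document}
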